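\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\qhat}{\widehat{q}}
\newcommand{\ellhat}{\widehat{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\textnormal{\textsc{Gap}}}
\newcommand{\Reg}{\textnormal{\textsc{Reg}}}
\newcommand{\Bias}{\textnormal{\textsc{Bias}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Regret Analysis for Adversarial MDPs\\
with Bandit Feedback and Unknown Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

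\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{jin2020} that UOB-REPS has regret
$\tO(L|X|\sqrt{|A|T})$ with high probability over $T$ episodes of an adversarial
MDP with horizon $L$, state space $X$ and action space $A$. The algorithm, its
tuning, the adaptive adversary and the logarithmic factor are unchanged. The
proof rests on two observations: the whole cost of the unknown transition is the
amount by which the total mass of the upper occupancy bounds exceeds $L$, and
this \emph{excess mass} satisfies a single Bellman inequality. We also make
explicit the lower-order term that the original statement suppresses, and show
that this algorithm cannot avoid such a term.
\end{abstract}

\section{Introduction}

In an adversarial Markov decision process (MDP), a learner acts repeatedly in an
environment whose dynamics are fixed and whose losses change arbitrarily between
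episodes. We consider the case where the dynamics are unknown and only the losses
along the learner's trajectory are revealed. \citet{jin2020} obtained the first
$\sqrt T$ regret bound for this problem. Their algorithm, UOB-REPS, runs mirror
descent over occupancy measures. It divides each observed loss by an \emph{upper
occupancy bound} $u_t(x,a)$, the largest plausible probability of visiting $(x,a)$.

The hard part of their analysis is their Lemma~4, which compares the true
occupancy of each state with its occupancy under a plausible transition function
chosen separately for that state. Its proof writes occupancies as sums over paths,
expands their difference twice, and controls the resulting sum over pairs of
transitions with a tailored Cauchy--Schwarz argument.

Our main contribution is a proof of their theorem that needs no such expansion.
The first difference is in the regret decomposition. We compare the learner's loss
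directly with the quantity that mirror descent controls \emph{before} any quadratic
approximation. This removes the second-moment term, its concentration bound, and
the separate comparison of estimated and true occupancy measures. What remains is
one number per episode, the excess mass $\|u_t\|_1-L$.

The second difference is that we sum over target states \emph{before} propagating
errors through the layers. The excess mass then behaves like a value function, and
one backward recursion bounds it. Apart from textbook facts, the only result we
import is the empirical Bernstein inequality on which the algorithm's confidence
sets are based.

Finally, we comment on lower-order terms. The $\scO(\cdot)$ in the original theorem
hides additive terms that are polylogarithmic in $T$, including one bounded by
$L^2|X|^3|A|\ln^2(T|X||A|/\delta)$ (see the term $|X|B_2$ in their Appendix~B.2).
We display our additive term, which is smaller than this by a factor $L^2$.
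Appendix~\ref{app:lower}, which the proof does not use, shows that the bound with
an absolute constant and no additive term is false for UOB-REPS.

\subsection{Related Work}

\paragraph{Occupancy-measure methods.}
Mirror descent over occupancy measures is due to \citet{zimin2013}, and
\citet{rosenberg2019} combined it with confidence sets. The work closest to ours is
\citet{jin2020}, whose algorithm and theorem we take over. Their Lemma~4 was later
refined by \citet{lee2020} and \citet{jin2021} to obtain adaptive guarantees. These
refinements keep the double expansion.

\paragraph{Other algorithms and sharper rates.}
Policy optimization achieves regret $\tO(L^2|X|\sqrt{|A|T})$ \citep{luo2021}, which
\citet{li2026a} improve to $\tO(L|X|\sqrt{|A|T}+|X|^3|A|)$. \citet{kulkarni2026} and
\citet{levy2026} reduce the dependence on $|X|$ to $\sqrt{|X|}$ at the price of a
higher power of $L$. \citet{li2026b} and, in expectation, \citet{zhang2026} reach
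the optimal leading term $\tO(L\sqrt{|X||A|T})$. The last four results rely on
delayed or blocked loss estimates and have much longer analyses, and the last three
are stated for an oblivious adversary. We do not recover these sharper rates.

\paragraph{Borrowed techniques.}
Absorbing a Bernstein error into a factor of about $1+1/L$ per layer is a device
from stochastic MDPs \citep{azar2017}, and a similar factor drives the dilated
bonuses of \citet{luo2021}. The recursion for a single target state is the one that
\citet{jin2020} use to \emph{compute} $u_t$. Lemma~\ref{lem:conc}(b) is the
implicit-exploration argument of \citet{neu2015}. Bounding $1-e^{-z}$ from below by
a multiple of $z$ goes back at least to the analysis of Hedge \citep{freund1997}.
To our knowledge, the new steps are the reduction to the excess mass and the
recursion for it.

\section{Problem Formulation}

The finite state space $X$ is partitioned into layers $X_0,\dots,X_L$, with
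$X_0=\{x_0\}$ and $X_L=\{x_L\}$, and $k(x)$ is the layer of $x$. In particular
$L<|X|$. The action set $A$ is finite. A \emph{pair} is an element of
$(X\setminus\{x_L\})\times A$, and sums over $x,a$ range over pairs. For each pair,
$P(\cdot|x,a)$ is an unknown distribution on $X_{k(x)+1}$.

In episode $t=1,\dots,T$, the adversary picks losses $\ell_t(x,a)\in[0,1]$ and the
learner picks a policy $\pi_t(a|x)$. Both may depend on all earlier episodes. The
learner runs $\pi_t$ from $x_0$ to $x_L$, and sees her trajectory and the losses of
the $L$ pairs on it.

\paragraph{Notation.}
Let $\ind_t(x,a)$ indicate that $(x,a)$ is visited in episode $t$. Let $\calF_t$
contain everything determined before this episode's trajectory is drawn, including
$\ell_t$, and write $\E_t=\E[\,\cdot\,|\calF_t]$. The original theorem holds with
probability $1-9\delta$, so we may assume $\delta\in(0,1/9)$. Put
\[
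\iota=\ln\frac{T|X||A|}{\delta},\qquad \kappa=\ln\frac{L|X||A|}{\delta},
\]
so that $\iota\ge1+\ln T$ and $\kappa\le2\iota$. In our statements and proofs,
$\scO(\cdot)$ hides only absolute constants.

\subsection{Occupancy Measures}

For a transition function $P'$ and a policy $\pi$, let $q^{P',\pi}(x,a,x')$ be the
probability that a trajectory contains the step $(x,a,x')$, where
$x'\in X_{k(x)+1}$. For such a measure $q$, we write $q(x,a)$ and $q(x)$ for its
marginals and $\ip qg=\sum_{x,a}q(x,a)g(x,a)$. A trajectory contains $L$ pairs, so
\begin{equation}\label{eq:mass}
\sum_{x,a}q(x,a)=L .
\end{equation}
Let $\Delta(\calP)$ be the set of all $q^{P',\pi}$ with $P'\in\calP$, and let
$\Delta(P)=\Delta(\{P\})$. With $q_t=q^{P,\pi_t}$ we have
$\E_t[\ind_t(x,a)]=q_t(x,a)$, and the regret is
\[
R_T=\sum_{t=1}^T\ip{q_t-q^*}{\ell_t},\qquad
q^*\in\argmin_{q\in\Delta(P)}\sum_{t=1}^T\ip q{\ell_t}.
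\]

\section{Algorithm}

We recall the three components of UOB-REPS \citep{jin2020}, indexing all quantities
by episode.

\subsection{Confidence Sets}

Episodes are grouped into epochs. Let $N_t(x,a)$ be the number of visits to $(x,a)$
before the epoch containing $t$. Let $\bar P_t(\cdot|x,a)$ be the empirical
distribution of the next state over those visits, or zero if there are none. The
epoch ends after episode $t$ if the running count of some pair has reached
$\max\{1,2N_t(x,a)\}$. The set $\calP_t$ consists of the transition functions $P'$
such that, for all $(x,a,x')$,
\begin{equation}\label{eq:conf}
\bigl|P'(x'|x,a)-\bar P_t(x'|x,a)\bigr|
\le2\sqrt{\bar P_t(x'|x,a)\,w_t(x,a)}+\tfrac{14}3w_t(x,a),
\end{equation}
where $w_t(x,a)=\iota/\max\{1,N_t(x,a)-1\}$. The constraint is vacuous when
$N_t(x,a)\le1$. Let $\calE$ be the event that $P\in\calP_t$ for all $t\le T+1$. We
need three routine facts, proved in Appendix~\ref{app:conf}.

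\begin{lemma}\label{lem:conf}
\textnormal{(a)} $\Pr[\calE]\ge1-\delta$.
\textnormal{(b)} On $\calE$, every $P'\in\calP_t$ satisfies
\[
P'(x'|x,a)\le P_t^+(x'|x,a):=\Bigl(\sqrt{P(x'|x,a)}+8\sqrt{w_t(x,a)}\Bigr)^2 .
\]
\textnormal{(c)} If the $j$-th visit to $(x,a)$ occurs in episode $t$, then
$w_t(x,a)\le4\iota/j$.
\end{lemma}

\subsection{Online Mirror Descent}

Let $D(q\|q')=\sum_{x,a,x'}\bigl(q\ln(q/q')-q+q'\bigr)(x,a,x')$. The algorithm starts
from $\qhat_1(x,a,x')=1/(|X_{k(x)}||A||X_{k(x)+1}|)$, plays
$\pi_t(a|x)=\qhat_t(x,a)/\qhat_t(x)$, and updates
\begin{equation}\label{eq:omd}
\qhat_{t+1}=\argmin_{q\in\Delta(\calP_{t+1})}\ \eta\ip q{\ellhat_t}+D(q\|\qhat_t).
\end{equation}
The set $\Delta(\calP_t)$ is a polytope: it consists of the nonnegative unit flows
from $x_0$ to $x_L$ that satisfy Eq.~\eqref{eq:conf} multiplied through by $q(x,a)$.
The widths are positive, so it contains a point with all coordinates positive.
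Since $z\ln z$ has slope $-\infty$ at $0$, all iterates are positive too.

\subsection{Loss Estimators}

The upper occupancy bound and the loss estimator are
\[
u_t(x,a)=\max_{P'\in\calP_t}q^{P',\pi_t}(x,a),\qquad
\ellhat_t(x,a)=\frac{\ell_t(x,a)\ind_t(x,a)}{u_t(x,a)+\gamma}.
\]
Since $\qhat_t=q^{P',\pi_t}$ for some $P'\in\calP_t$, we always have
$0<\qhat_t(x,a)\le u_t(x,a)$. On $\calE$ we also have $q_t(x,a)\le u_t(x,a)$. We
write $\|u_t\|_1=\sum_{x,a}u_t(x,a)$.

\section{Analysis}

We prove Theorem~3 of \citet{jin2020}, with its lower-order term written out.

\begin{theorem}\label{thm:main}
Run UOB-REPS with $\eta=\gamma=\sqrt{L\kappa/(T|X||A|)}$. Then, with probability at
least $1-4\delta$,
\[
R_T=\scO\Bigl(L|X|\sqrt{|A|T\iota}+|X|^3|A|\iota^2\Bigr).
\]
\end{theorem}

The proof passes through one intermediate quantity,
\[
Z_t=\sum_{x,a}\frac{\qhat_t(x,a)}{u_t(x,a)+2\gamma}\,\ell_t(x,a)\ind_t(x,a)\in[0,L].
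\]
The doubled $\gamma$ will absorb the second-order error of mirror descent. We write
\[
R_T=\underbrace{\sum_{t=1}^T\bigl(\ip{q_t}{\ell_t}-Z_t\bigr)}_{\Gap}
+\underbrace{\sum_{t=1}^T\bigl(Z_t-\ip{q^*}{\ellhat_t}\bigr)}_{\Reg}
+\underbrace{\sum_{t=1}^T\ip{q^*}{\ellhat_t-\ell_t}}_{\Bias}.
\]
Before bounding the three terms, we prove the key lemma, a deterministic statement
about a single episode.

\begin{lemma}[Excess mass]\label{lem:key}
On $\calE$, every episode satisfies $\|u_t\|_1-L\le e\,\ip{q_t}{c_t}$, where
\[
c_t(x,a)=16L\sqrt{|X_{k(x)+1}|\,w_t(x,a)}+192|X|^2w_t(x,a).
\]
\end{lemma}

\begin{proof}
We drop the index $t$. Let $f(y,x)$ be the maximum over $P'\in\calP$ of the
probability that $\pi$, started at $y$, visits $x$ under $P'$. Define the excess
mass at $y\in X_k$ by
\[
G(y)=\sum_{x:\,k\le k(x)<L}f(y,x)-(L-k).
\]
Then $G(x_0)=\|u\|_1-L$ and $G(x_L)=0$. Moreover $0\le G\le|X|$, because any one
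$P'$ puts mass one on each layer and $f\le1$.

Let $y\in X_k$ with $k<L$. The targets $x$ in layer $k$ contribute exactly $1$ to
the sum. For a later target, conditioning on the first step and using
Lemma~\ref{lem:conf}(b) gives
$f(y,x)\le\sum_a\pi(a|y)\sum_{z\in X_{k+1}}P^+(z|y,a)f(z,x)$. Summing over these
targets yields
\begin{equation}\label{eq:bellman}
G(y)\le\sum_a\pi(a|y)\Bigl[(L-k-1)\Bigl(\sum_zP^+(z|y,a)-1\Bigr)
+\sum_zP^+(z|y,a)G(z)\Bigr].
\end{equation}
Fix $a$, omit the arguments $y,a$, and set $m=|X_{k+1}|$ and $\lambda_k=m/|X|$. We
have $\sum_z\sqrt{P(z)}\le\sqrt m$ by Cauchy--Schwarz, and
$P^+(z)\le(1+\lambda_k)P(z)+64(1+1/\lambda_k)w$ by AM--GM. Therefore
\begin{align*}
\sum_zP^+(z)-1&\le16\sqrt{mw}+64mw,\\
\sum_zP^+(z)G(z)&\le(1+\lambda_k)\sum_zP(z)G(z)+128|X|^2w,
\end{align*}
where the second line uses $0\le G\le|X|$ and $(1+1/\lambda_k)m\le2|X|$. As
$Lm\le|X|^2$, Eq.~\eqref{eq:bellman} becomes
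\[
G(y)\le\sum_a\pi(a|y)\Bigl[c(y,a)+(1+\lambda_k)\sum_zP(z|y,a)G(z)\Bigr].
\]
This is a Bellman inequality under the true transition function. Unrolling it from
$x_0$ gives $G(x_0)\le\ip{q^{P,\pi}}c\prod_k(1+\lambda_k)$, and the product is at
most $e$ because $\sum_k\lambda_k\le1$.
\end{proof}

We also use two standard consequences of Markov's inequality, proved in
Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
\textnormal{(a)} Fix $B,\lambda>0$ and let $Y_t\in[0,B]$ be $\calF_{t+1}$-measurable.
With probability at least $1-\delta$,
\[
(1-\lambda)\sum_t\E_t[Y_t]\le\sum_tY_t+\frac B\lambda\ln\frac1\delta .
\]
\textnormal{(b)} With probability at least $1-\delta$, every pair satisfies
\[
\sum_t\ellhat_t(x,a)\le\sum_t\frac{q_t(x,a)}{u_t(x,a)}\ell_t(x,a)+\frac\kappa\gamma .
\]
\end{lemma}

\paragraph{Bounding $\Gap$.}
This term carries the whole cost of not knowing $P$.

\begin{lemma}\label{lem:gap}
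On $\calE$, outside an event of probability at most $2\delta$,
\[
\Gap\le3\gamma|X||A|T+\frac{L\kappa}\gamma
+\scO\Bigl(L|X|\sqrt{|A|T\iota}+|X|^3|A|\iota^2\Bigr).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:conc}(a) with $Y_t=Z_t$, $B=L$ and $\lambda=\gamma$ gives
\begin{equation}\label{eq:Z}
\sum_t\bigl(\E_t[Z_t]-Z_t\bigr)\le\gamma LT+L\kappa/\gamma .
\end{equation}
Next, omitting the arguments $x,a$ and using $q_t\le u_t$ and $\qhat_t\le u_t$,
\[
\ip{q_t}{\ell_t}-\E_t[Z_t]
=\sum_{x,a}\frac{q_t\ell_t}{u_t+2\gamma}\,(u_t-\qhat_t+2\gamma)
\le\sum_{x,a}(u_t-\qhat_t+2\gamma)
\le\|u_t\|_1-L+2\gamma|X||A|,
\]
where the last step is Eq.~\eqref{eq:mass} for $\qhat_t$. By Lemma~\ref{lem:key}, it
remains to bound $\sum_t\ip{q_t}{c_t}$. Since $w_t\le\iota$, we may apply
Lemma~\ref{lem:conc}(a) with $Y_t=\ip{\ind_t}{c_t}$, $B=208L|X|^2\iota$ and
$\lambda=1/2$:
\[
\sum_t\ip{q_t}{c_t}\le2\sum_t\ip{\ind_t}{c_t}+\scO(|X|^3\iota^2).
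\]
Let $J(x,a)$ be the total number of visits to $(x,a)$. Summing
Lemma~\ref{lem:conf}(c) over $j\le J(x,a)$ gives
\[
\sum_t\ip{\ind_t}{c_t}
=\scO\Bigl(L\sum_{x,a}\sqrt{|X_{k(x)+1}|\,J(x,a)\,\iota}+|X|^3|A|\iota^2\Bigr).
\]
The counts in each layer add up to $T$. By Cauchy--Schwarz, the sum over pairs is
therefore at most $\sum_k\sqrt{|X_k||X_{k+1}||A|T\iota}\le|X|\sqrt{|A|T\iota}$.
\end{proof}

\paragraph{Bounding $\Reg$.}
Our choice of $Z_t$ makes this term telescope, with no remainder to estimate.

\begin{lemma}\label{lem:reg}
On $\calE$, every $q\in\Delta(P)$ satisfies
$\sum_t\bigl(Z_t-\ip q{\ellhat_t}\bigr)\le2L\kappa/\gamma$.
\end{lemma}

\begin{proof}
Let $\widetilde q(x,a,x')=\qhat_t(x,a,x')e^{-\gamma\ellhat_t(x,a)}$. By the
definition of $D$, every nonnegative $p$ satisfies
\[
\gamma\ip p{\ellhat_t}+D(p\|\qhat_t)
=D(p\|\widetilde q)+\ip{\qhat_t}{1-e^{-\gamma\ellhat_t}}.
\]
Since $\eta=\gamma$, Eq.~\eqref{eq:omd} says that $\qhat_{t+1}$ minimizes
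$D(\cdot\|\widetilde q)$ over a convex set containing $q$. The Pythagorean inequality
for Bregman projections \citep[Lemma~11.3]{cesa2006} then gives
$D(q\|\widetilde q)\ge D(q\|\qhat_{t+1})$. Also, $1-e^{-z}\ge z/(1+z)$ for $z\ge0$,
so at each pair
\[
1-e^{-\gamma\ellhat_t}\ge\frac{\gamma\ell_t\ind_t}{u_t+\gamma+\gamma\ell_t\ind_t}
\ge\frac{\gamma\ell_t\ind_t}{u_t+2\gamma}.
\]
Taking $p=q$, we obtain
$\gamma\bigl(Z_t-\ip q{\ellhat_t}\bigr)\le D(q\|\qhat_t)-D(q\|\qhat_{t+1})$. The sum
over $t$ is at most $D(q\|\qhat_1)\le L\ln(|X|^2|A|)\le2L\kappa$.
\end{proof}

\paragraph{Bounding $\Bias$.}
Multiply Lemma~\ref{lem:conc}(b) by $q^*(x,a)$ and sum over pairs. The lemma holds
for all pairs at once, so it does not matter that $q^*$ is random. On $\calE$ we
have $q_t\le u_t$, and Eq.~\eqref{eq:mass} gives $\Bias\le L\kappa/\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-4\delta$, the event $\calE$ and all three bounds hold.
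Their sum is the $\scO(\cdot)$ term of Lemma~\ref{lem:gap} plus
\[
3\gamma|X||A|T+4L\kappa/\gamma=7\sqrt{L|X||A|T\kappa}
=\scO\bigl(L|X|\sqrt{|A|T\iota}\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}

The regret of UOB-REPS is at most the known-transition rate
$\scO(\sqrt{L|X||A|T\kappa})$ plus the cumulative excess mass of its upper occupancy
bounds, and one Bellman inequality controls the latter. It would be interesting to
know whether the optimal rate of \citet{li2026b} and \citet{zhang2026} has a
comparably short proof.

\appendix

\section{Omitted Details for the Analysis}

\subsection{Properties of the Confidence Sets}\label{app:conf}

We use Theorem~4 of \citet{maurer2009}. It states that for $n\ge2$ i.i.d.\ variables
in $[0,1]$ with mean $\mu$, sample mean $\bar\mu$ and unbiased sample variance $V$,
and for $s>0$, with probability at least $1-2e^{-s}$,
\[
\mu-\bar\mu\le\sqrt{\frac{2Vs}n}+\frac{7s}{3(n-1)}.
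\]

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
(a) This is the union bound of \citet{jin2020}. Draw in advance the i.i.d.\ sequence
of successors of each pair. Apply the inequality with $s=2\iota$ to the indicators
that the first $n$ successors equal $x'$, and to their complements. In both cases
$V/n=\bar p(1-\bar p)/(n-1)$, where $\bar p$ is the empirical frequency of $x'$. This
gives Eq.~\eqref{eq:conf} for $P$ whenever $N_t(x,a)=n$. Over all triples and
$2\le n\le T$, the failure probability is at most
$4|X|^2|A|Te^{-2\iota}\le4\delta^2\le\delta$.

(b) Suppose that $|p-\bar p|\le2\sqrt{\bar pw}+\frac{14}3w$. Put
$d=|\sqrt p-\sqrt{\bar p}|$ and $\sigma=\sqrt p+\sqrt{\bar p}$. Since
$|p-\bar p|=d\sigma$ and $\sqrt{\bar p}\le\sigma$, we get
$(d-2\sqrt w)\sigma\le\frac{14}3w$. If $d>4\sqrt w$, the left side would exceed $8w$,
because $\sigma\ge d$. So $d\le4\sqrt w$. Apply this to $P$ and to $P'$ and use the
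triangle inequality.

(c) By the epoch rule, the count at the start of episode $t$ satisfies
$j-1<\max\{1,2N_t(x,a)\}$. Hence
$j\le\max\{1,2N_t(x,a)\}\le4\max\{1,N_t(x,a)-1\}$.
\end{proof}

\subsection{Concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
If $\xi_t$ is $\calF_{t+1}$-measurable and $\E_t[e^{\xi_t}]\le1$ for all $t$, then
$\E[e^{\sum_t\xi_t}]\le1$. Markov's inequality gives $\Pr[\sum_t\xi_t>s]\le e^{-s}$.

(a) Rescale so that $B=1$. Then
$e^{-\lambda Y_t}\le1-\lambda Y_t+\lambda^2Y_t^2\le1-\lambda(1-\lambda)Y_t$. So we may
take $\xi_t=\lambda(1-\lambda)\E_t[Y_t]-\lambda Y_t$ and $s=\ln(1/\delta)$.

(b) Fix a pair and let $z=\gamma\ell_t\ind_t/u_t$. Then
$\gamma\ellhat_t\le z/(1+z)\le\ln(1+z)$, so
$\E_t[e^{\gamma\ellhat_t}]\le1+\gamma\ell_tq_t/u_t$. Take
$\xi_t=\gamma(\ellhat_t-\ell_tq_t/u_t)$ and $s=\kappa$, and apply a union bound over
pairs.
\end{proof}

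\section{Necessity of the Lower-Order Term}\label{app:lower}

This section shows that the cubic term in Theorem~\ref{thm:main} comes from the
algorithm, so that no analysis can remove it.

\begin{proposition}
Let $\delta=0.01$. For all large $n$ there is an MDP with $L=4$, $|A|=2$,
$|X|=3n+6$ and a fixed loss function on which UOB-REPS, tuned as in
Theorem~\ref{thm:main} for $T=n^3$, has $R_T\ge n^3/3$ with probability at least
$0.96$. In contrast, $L|X|\sqrt{|A|T\iota}=\scO(n^{5/2}\sqrt{\ln n})$.
\end{proposition}

\begin{proof}
Let $X_1=\{g_1\}\cup S_1$, $X_2=\{g_2,h\}\cup S_2$ and $X_3=\{g_3\}\cup S_3$, with
$|S_i|=n$. At $x_0$, action $a_g$ leads to $g_1$, and action $a_b$ leads to a uniform
state of $S_1$. Elsewhere the action has no effect: $g_1\to g_2\to g_3$, every state
of $S_1$ leads to $h$, and every state of $\{h\}\cup S_2$ leads to a uniform state of
$S_3$. Thus $S_2$ is never visited. The loss is $1/2$ at $(x_0,a_g)$, is $1$ on
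$S_3\times A$, and is $0$ elsewhere. With $p_t=\pi_t(a_g|x_0)$, we have
$R_T=T/2-\frac12\sum_tp_t$.

The number of visits to a state of $S_1$ is stochastically dominated by a
$\mathrm{Binomial}(n^3,1/n)$ variable. By the Chernoff bound, all these numbers are
at most $2n^2$ except with probability $ne^{-n^2/3}$. We work on the intersection of
this event with $\calE$, Eq.~\eqref{eq:Z} and Lemma~\ref{lem:conc}(b), which has
probability at least $0.96$ for large $n$. On it, $w_t\ge\iota/(2n^2)$ on
$S_1\times A$ for all $t$.

Fix $x\in S_3$ and define $P'$ by changing $P$ in two places. From $S_1$, move to
each state of $S_2$ with probability $8/n^2$ and to $h$ with probability $1-8/n$.
From $S_2$, move to $x$. Pairs with $N_t=0$, including all of $S_2\times A$, are
unconstrained. At the other pairs of $S_1\times A$, $\bar P_t$ is the point mass at
$h$, and Eq.~\eqref{eq:conf} holds once $\iota\ge32$, which is true for large $n$.
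Hence $P'\in\calP_t$ for all $t$, and
\[
u_t(x,a)\ge(1-p_t)\,\frac8n\,\pi_t(a|x)=8q_t(x,a)\qquad
\text{for all }(x,a)\in S_3\times A .
\]

Let $q$ be the occupancy measure under $P$ of a policy that plays $a_b$ at $x_0$.
Chaining Eq.~\eqref{eq:Z}, Lemma~\ref{lem:reg} and Lemma~\ref{lem:conc}(b) gives
\[
\sum_t\E_t[Z_t]
\le\sum_{t,x,a}q(x,a)\frac{q_t(x,a)}{u_t(x,a)}\ell_t(x,a)+\gamma LT+\frac{4L\kappa}\gamma
\le\frac T8+o(T),
\]
since $\gamma=\Theta(\sqrt{\ln n}/n^2)$ and $\kappa=\Theta(\ln n)$. At the pair
$(x_0,a_g)$ we have $q_t=\qhat_t=u_t=p_t$, so
$\E_t[Z_t]\ge\frac12p_t^2/(p_t+2\gamma)\ge\frac12p_t-\gamma$. Therefore
$\frac12\sum_tp_t\le T/8+o(T)$, and $R_T\ge3T/8-o(T)\ge T/3$ for large $n$.
\end{proof}

\end{document}
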